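# Delisting the Slowest Seller: Assortment Guarantees Under an Unknown Consumer Choice Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a retailer lose by never finding out whether consumers choose a brand first or a product type first? We study a rule that repeatedly delists the product with the lowest current sales. We assume that all consumers follow one unknown nested logit hierarchy with a common price sensitivity, and that expected sales are observed at a common markup. Let $\mu$ bound the ratio of the scale parameters in the hierarchy. For hierarchies of any depth and at every assortment size, optimal gross profit exceeds that of the rule by a factor of at most $1+(1-1/\mu)\mu^{-1/(\mu-1)}$. We sharpen this factor for small cuts and show that no deterministic delisting rule that sees only sales has a better one. We then include operational costs in two-stage models. With two brands, a common fixed cost per product, and endogenous prices, the best assortment visited by the rule earns at least half of the optimal net profit under either hierarchy, and one half is tight. With any number of brands, it earns at least one third. At a given markup, the two-brand guarantee extends to concave costs, including power costs. The guarantees can fail completely when there are many brands and consumers follow different hierarchies.

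*Key words:* assortment planning; assortment reduction; category management; pricing; nested multinomial logit model; worst-case analysis

## 1. Introduction

The simplest way to reduce an assortment is to read the sales report and remove the products at the bottom. Sales, however, are an imperfect measure of what a product contributes. A product may sell well because it takes customers from a close substitute, and two valuable products may both look weak because they split the same customers.

Kök and Xu (2011) study this problem under the nested multinomial logit (NMNL) model. They compare a brand-primary hierarchy, in which consumers choose a brand and then a product type, with a type-primary hierarchy, in which the order is reversed. The optimal assortments have different structures, and planning with the wrong hierarchy costs up to 39% of profit in their experiments. They caution against the "rank-and-select" practice of keeping the top sellers and advise managers to identify the hierarchy first.

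We ask whether the sales report can take the place of that knowledge if it is read more than once. Under the *slowest-seller rule*, the retailer delists the product with the lowest sales, lets demand shift to the remaining products, and repeats. The rule uses no utilities, no brand or type labels, and no model of substitution.

We make three contributions. First, we determine the worst-case gross profit of the rule under NMNL hierarchies of any depth (Proposition 1). For the two values of the scale ratio used by Kök and Xu, $\mu=1.1$ and $\mu=1.428$, it earns at least 96.6% and 88.4% of the optimum at every assortment size. When 15% of the products are cut, the guarantees are 98.5% and 95.2%. No deterministic delisting rule that sees only sales guarantees more (Proposition 2).

Second, we bound profit net of operational costs in two-stage models. This does not follow from the first result, because a small loss of revenue can erase a thin net margin. With two brands, a common markup, and fixed or power costs, the rule visits an assortment that earns half of the optimal net profit under either hierarchy (Proposition 3). With fixed costs and endogenous prices, we identify two observable stopping points, one of which earns at least a third of the optimum for any number of brands (Proposition 4).

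Third, we show what these guarantees depend on (Proposition 5). Ranking only once can earn an arbitrarily small fraction of the optimum, and optimizing under the wrong hierarchy can lose money. With many brands, the slowest-seller rule itself can fail in a mixed population. Thus the retailer need not know the hierarchy, but it matters that consumers share one.

Most work on NMNL assortments takes the hierarchy as given (Davis et al. 2014, Feldman and Topaloglu 2015, Li et al. 2015). Under the multinomial logit model, van Ryzin and Mahajan (1999) show that a set of most popular products is optimal, and Kunnumkal and Martínez-de-Albéniz (2019) treat product-specific fixed costs. Unknown nests can be learned from experiments (Benson et al. 2016), and Yu et al. (2026) show that $O(\log n)$ designed assortments suffice for $n$ products in general position. Greedy and local search methods can also work without a model by trying many assortments (Nemhauser et al. 1978, Farias et al. 2011). Berbeglia and Joret (2020) give guarantees for ranking by revenue when there is no size limit or operational cost. A retailer that can experiment freely may do better than our bounds. To our knowledge, no guarantee was available for one that only observes the sales rank as it cuts.

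The closest mathematical work concerns games in which agents share the value of a resource (Vetta 2002, Kleinberg and Oren 2011, Marden and Roughgarden 2014). Identical products in a nest divide its sales as those agents divide a resource. The limiting factor of two in Proposition 1 and the form of our worst-case example, one crowded option beside many uncrowded ones, are familiar from that literature. Our analysis concerns irreversible elimination, and it covers unequal products, nests within nests, and profit net of costs.

Section 2 describes the model. Sections 3 and 4 treat gross and net profit, §5 compares the rules, and §6 concludes. Proofs are in the appendix.

## 2. Model

A category manager chooses an assortment $S$ from a set $E$ of $n$ products. Product $i$ has utility $u_i$, procurement cost $c_i$, and markup $m_i$. The no-purchase option has utility $u_0$. Fix $\mu>1$ and define

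$$\gamma=1/\mu,\qquad a_i=e^{(u_i-c_i-u_0)/\mu}.$$

We call $a_i$ the popularity of product $i$.

A *hierarchy* is a rooted tree whose leaves are the products. Each internal node $N$ has a parameter $\nu_N\in[1,\mu]$, which equals one at the root and does not decrease toward the leaves. The logit scale at $N$ is $\mu/\nu_N$. The attraction of leaf $i$ is $a_ie^{-m_i/\mu}$ if $i\in S$ and zero otherwise. The attraction of $N$ is $H_N=(\sum_K H_K^{\nu_N})^{1/\nu_N}$, where $K$ ranges over its children. A consumer buys with probability $H_{\rm root}/(1+H_{\rm root})$. A buyer descends from $N$ to child $K$ with probability $(H_K/H_N)^{\nu_N}$.

Let $G(S)$ be the attraction of the root at zero markups. At a common markup $m$, the demand for product $i$ is

$$P_i(S,m)=\frac{g_i(S)}{e^{m/\mu}+G(S)},\qquad \sum_{i\in S}g_i(S)=G(S). \tag{1}$$

The *sales index* $g_i(S)$ is $G(S)$ times the probability that a buyer chooses $i$. It does not depend on $m$.

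In a *two-stage model*, the products are partitioned into nests, each with $\nu_N=\mu$. For product $i$ in nest $N$,

$$g_i(S)=v_i\Big(\sum_{j\in S\cap N}v_j\Big)^{\gamma-1},\qquad v_i=a_i^{\mu}. \tag{2}$$

Taking the nests to be brands or types gives the brand-primary and type-primary models of Kök and Xu (2011). We allow $E$ to be any set of brand–type pairs, with arbitrary utilities.

We use one known pricing result. For a given assortment under a generalized extreme value model with a common price sensitivity, which includes every hierarchy above, a common markup maximizes gross profit $\sum_i m_iP_i$ over all prices (Zhang et al. 2018). Maximizing over $m$ in (1) then gives the optimal gross profit $f(G(S))$, where

$$f(G)=\mu W(G/e) \tag{3}$$

and $W$ is the inverse of $x\mapsto xe^x$ on $[0,\infty)$. The optimal markup is $\mu+f(G)$. The function $f$ is increasing and concave, with $f(0)=0$ and $f'(0)=\mu/e$.

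The slowest-seller rule starts from $S_n=E$. It obtains $S_{k-1}$ from $S_k$ by removing a product with the lowest demand at a common markup, breaking ties arbitrarily. By (1), the markup may change between rounds without affecting the choice. We call $S_n,\ldots,S_0$ the *delisting path* and write

$$s_k=\min_{i\in S_k}g_i(S_k),\qquad s_{n+1}=0.$$

Two constants appear in the results:

$$\delta=\max_{0\le x\le1}(x^\gamma-x)=(1-1/\mu)\,\mu^{-1/(\mu-1)},\qquad \lambda=2^{1-\gamma}.$$

A lone product's index falls by the factor $\lambda$ when an identical product joins its nest in (2).

## 3. Assortments of a Given Size

### 3.1. The Slowest-Seller Rule

Suppose the category must be reduced to $k\ge1$ products. The benchmark is a manager who knows the hierarchy and all utilities and chooses both assortment and prices optimally.

**Proposition 1.** *For every hierarchy, every $k$, and every assortment $T$ with $|T|\le k$, we have $G(T)\le\rho\,G(S_k)$, where*

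$$\rho=\max\Big\{(1-z)^{\gamma}+z:\ 0\le z\le\min\Big(1,\frac{n-k}{k}\Big)\Big\}\le1+\delta<2. \tag{4}$$

*Consequently, $S_k$ attains at least $1/\rho$ of the sales of $T$ at any common markup. When optimally priced, it earns at least $1/\rho$ of the gross profit of $T$ at any prices.*

The rule errs by keeping too many close substitutes. Expression (4) describes the best possible correction. Removing a fraction $z$ of the retained products preserves at most a fraction $(1-z)^\gamma$ of their attraction, and the freed positions go to products that were narrowly delisted. One might expect such errors to compound across the levels of a hierarchy, but they do not: the bound is the same for every depth.

### 3.2. Other Sales-Based Rules

A *sales-based rule* is any deterministic procedure that, in each round, sets a common markup, observes all demands, and permanently delists one product. It may use its entire history and may know $\mu$, the costs, and the target size. It is not told the nests or the brand and type labels.

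**Proposition 2.** *For every sales-based rule, every $k$, and every integer $0\le j\le\min(k,n-k)$, there are two-stage instances in which the ratio of the optimal gross profit with $k$ products to that of the rule's $k$ products is arbitrarily close to $(1-j/k)^\gamma+j/k$.*

The function in (4) increases for $z\le1-1/e$. Hence $\rho$ is exactly the best achievable worst-case ratio whenever at most 38% of the products are cut. For deeper cuts, it is the best achievable ratio in the limit of large $k$ with $k/n$ fixed. In the worst case, the full sales history is therefore worth no more than the name of the slowest seller.

## 4. Assortments with Operational Costs

### 4.1. Two Brands

Following Kök and Xu (2011), let a product with demand $P$ incur an operational cost $C(P)$. The function $C$ is nondecreasing and concave on $[0,\infty)$, with $C(0)=0$ and possibly a jump at zero. Net profit at a common markup is

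$$\Pi(S,m)=\sum_{i\in S}\big[mP_i(S,m)-C(P_i(S,m))\big].$$

We call $C$ *regular* if the average cost $C(P)/P$ is convex in $\ln P$. Fixed costs, linear costs, the power costs $P^\beta$ with $0<\beta<1$ that arise in standard inventory models, and their nonnegative combinations are all regular.

**Proposition 3.** *Consider two brands under either (i) the brand-primary model with any concave $C$ or (ii) the type-primary model with regular $C$. For every markup $m$,*

$$\max_{0\le k\le n}\Pi(S_k,m)\ \ge\ \tfrac12\max_{T\subseteq E}\Pi(T,m).$$

*For every $\mu>1$, no sales-based rule guarantees more than one half in the type-primary model, even with only a fixed cost, optimal prices, and the best point of its path chosen in hindsight.*

The path does not depend on $m$, so the guarantee also holds when the common markup is optimized on both sides. If $C$ is a fixed plus a linear cost, common markups are optimal, and the comparison is with the joint optimum over all assortments and all prices.

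### 4.2. Fixed Costs and Endogenous Pricing

Proposition 3 lets the manager return to the best assortment on the path. With fixed costs, this is unnecessary. Let $C(P)=\kappa>0$ for $P>0$, absorbing any linear cost into procurement. At optimal prices, net profit is

$$\Pi(S)=f(G(S))-\kappa|S|.$$

Define two checkpoints. The first is the largest $k$ with $s_kf'(G(S_k))\ge\kappa$. The second is the largest $k'$ with $s_{k'}\ge\lambda\tau$, where

$$\tau=\max\{s_{k+1},\ \kappa/f'(G(S_k))\}.$$

If the second condition is never met, set $k'=1$. If the first is never met, set $k=k'=1$.

**Proposition 4.** *Consider a two-stage model with any number of brands and types, a fixed cost $\kappa$, and $\Pi^*=\max_T\Pi(T)>0$. Then*

$$\Pi^*\le\Pi(S_k)+\chi\,\Pi(S_{k'}),\qquad \chi=\frac{2\delta}{\lambda-1}\in[1,2].$$

*If no nest has more than two products, $\chi$ can be replaced by $1$.*

At optimal prices, (1) and (3) give $P_i=g_if'(G)/\mu$. The first checkpoint is thus reached when the slowest seller's demand rises to $\kappa/\mu$. Between the checkpoints, the rule thins out nests whose products have adequate sales but mostly take them from one another.

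A manager who knows $\mu$ and observes the no-purchase probability $P_0$ can recognize both checkpoints, because $g_i=e^{m/\mu}P_i/P_0$. Stopping at the first with probability $1/(1+\chi)$, and otherwise at the second, earns at least $\Pi^*/(1+\chi)\ge\Pi^*/3$ in expectation. No product is ever relisted.

## 5. Summary and Comparison of the Rules

**Table 1. Guaranteed Percentage of Optimal Profit (Rounded Down)**

| Setting | $\mu=1.1$ | $\mu=1.428$ | $\mu=2$ | Any $\mu$ |
|---|---|---|---|---|
| Gross profit, any depth, 15% cut | 98.5 | 95.2 | 92.2 | 85.0 |
| Gross profit, any depth, any cut | 96.6 | 88.4 | 80.0 | 50.0 |
| Net profit, two stages, two brands, regular cost, common markup | 50.0 | 50.0 | 50.0 | 50.0 |
| Net profit, two stages, any number of brands, fixed cost | 48.1 | 46.9 | 45.3 | 33.3 |

The first three rows of Table 1 are tight up to rounding. In the last row, the true worst case lies between the stated value and 50%. The next proposition shows that neighboring rules and models have no such guarantees.

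**Proposition 5.** *Fix any $\mu>1$.*

*(i) There are two-brand type-primary instances with fixed costs in which the delisting path contains an optimal assortment, while every set of top sellers from the initial sales report earns at most an arbitrarily small fraction of the optimum. In the same instances, the assortment that is optimal under the brand-primary model loses money.*

*(ii) Without regularity of $C$, part (ii) of Proposition 3 fails for every positive constant in place of one half.*

*(iii) Suppose half of the consumers are brand-primary and half are type-primary, the markup $m>0$ is fixed, and the number of brands is unrestricted. Then $S_1$ can attain an arbitrarily small fraction of the sales of the best single product. With a fixed cost, every nonempty assortment on the path can lose money although a profitable assortment exists.*

Part (iii) resembles the "center squeeze" of instant-runoff elections. The best product shares its brand with many weak products and its type with many others. Each weak product is sustained by the consumers who regard it as distinctive, so the best product has the lowest sales.

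## 6. Conclusion

The structure of an optimal assortment depends on the consumer choice hierarchy, but a good assortment can be reached without knowing it. When consumers share one NMNL hierarchy, delisting the slowest seller has the best worst-case gross profit among deterministic sales-based rules. In two-stage models with fixed costs, it also secures a constant fraction of optimal net profit.

The analysis assumes that expected sales are observed exactly and that products are removed one at a time. The impossibility results do not cover randomized delisting orders or rules that use product labels. For costs other than fixed plus linear, our benchmark is restricted to common markups. We have not determined the exact net profit constant for many brands, or whether mixed populations admit a constant guarantee with only two brands.

## Appendix

A *system* assigns positive indices $g_i(S)$, for $i\in S$, to the subsets of a finite ground set, with total $G(S)=\sum_{i\in S}g_i(S)$. It has an *exponent* $\theta\in(0,1]$ and is built by three operations.

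- **Leaf.** One product has a constant index, and $\theta=1$.
- **Union.** Systems with the same exponent and disjoint ground sets are combined. Each product keeps the index given by its own component.
- **Power.** For $\eta\in(0,1]$, the indices become $\hat g_i(S)=g_i(S)G(S)^{\eta-1}$. The total becomes $G^\eta$ and the exponent becomes $\theta\eta$.

Every hierarchy gives a system with exponent $\gamma$. To see this, set markups to zero, give leaves the parameter $\nu=\mu$, and start leaf $i$ with index $a_i^\mu$. At node $N$, apply the power $\nu_N/\nu_K$ to each child $K$ and take the union. The result has total $H_N^{\nu_N}$, exponent $\nu_N/\mu$, and indices proportional to the choice probabilities conditional on $N$.

**Lemma 1.** *In every system, $G(S)$ is strictly increasing in $S$ and $g_i(S)$ is nonincreasing in $S$. Along a delisting path, $s_n\le\cdots\le s_1$ and $G(S_k)-G(S_{k-1})\le s_k$. In a two-stage model, $g_i(S)\le a_i\le s_1$ for all $i\in S$.*

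**Proof.** Each operation preserves the two monotonicity properties. A removal therefore does not lower any remaining index, which gives the statements about the path. In a two-stage model, the last survivor of a nest is a most popular product of that nest. It is delisted with index equal to its popularity, which is thus at most $s_1$. Finally, $g_i(S)\le g_i(\{i\})=a_i$. □

**Proof of Proposition 1.** Consider a system with exponent $\theta$, a set $S$ on a delisting path, and any subset $T$ of the ground set. Write $w=G(S)$ and $d=|T|-|S|$, and let $J$ be the number of products already delisted. Let $s$ be the smallest index in $S$, with $s=\infty$ if $S$ is empty. Let $\ell$ be the index of the most recently delisted product at its removal, with $\ell=0$ if there is none. Lemma 1 gives $\ell\le s$.

For finite $\tau\in[0,s]$, define

$$B(\tau)=\max\{w^{1-\theta}x^\theta+y:\ 0\le x\le w,\ \ 0\le y\le J\tau,\ \ x+y=w+d\tau\},$$

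where the first term is zero if $w=0$. The constraints are feasible because $w\ge|S|\tau$ and $-|S|\le d\le J$. The objective is concave and the constraints are linear in $(x,y,\tau)$, so $B$ is concave. We prove by induction on the construction that

$$G(T)\le B(\tau)\quad\text{for all finite }\tau\in[\ell,s]. \tag{5}$$

*Leaf.* If $S$ is empty, then $B(\tau)=d\tau\ge d\ell=G(T)$. Otherwise, either $T=S$ and $B(\tau)=w$, or $T$ is empty.

*Union.* The path restricts to a delisting path of each component $K$, and Lemma 1 gives $\ell_K\le\ell\le\tau\le s\le s_K$. Apply (5) to each component and add the maximizers $(x_K,y_K)$. The sum $(x,y)$ is feasible for $B(\tau)$, and Hölder's inequality gives $\sum_K w_K^{1-\theta}x_K^\theta\le w^{1-\theta}x^\theta$.

*Power.* This operation does not change the delisting paths. Mark the new quantities with hats. If $S$ is empty, then $\hat\ell=\ell^\eta$ and $\hat G(T)\le(d\ell)^\eta\le d\hat\ell$, which suffices.

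Otherwise, rescale so that $w=1$. Then $\hat w=1$ and $\ell\le s=\hat s\le1$. The total just before the last removal was at most $1+\ell\le2$, so

$$\hat\ell\ge2^{\eta-1}\ell\ge e^{\eta-1}\ell\ge\eta\ell.$$

Because $\hat B$ is concave, it is enough to prove $\hat G(T)\le\hat B(\tau)$ at $\tau=\eta\ell$ and at $\tau=s$.

For the first point, let $(x,y)$ attain $B(\ell)$. The pair $x'=1-\eta+\eta x$, $y'=\eta y$ is feasible for $\hat B(\eta\ell)$. Concavity of powers and $x'\le1$ give

$$\hat G(T)\le(x^\theta+y)^\eta\le1-\eta+\eta x^\theta+\eta y\le(x')^\theta+y'\le(x')^{\theta\eta}+y'.$$

For the second point, let $(x,y)$ attain $B(s)$ with $y$ as small as possible. This pair is feasible for $\hat B(s)$, so it suffices to show that

$$(x^\theta+y)^\eta\le x^{\theta\eta}+y. \tag{6}$$

This is immediate if $y=0$. If $y>0$ and $x<1$, moving a small amount from $y$ to $x$ is feasible and must strictly lower the objective. Hence $\theta<1$, $x>0$, and $\theta x^{\theta-1}\le1$, so $x^\theta\ge\theta^{\theta/(1-\theta)}\ge1/e$. The bound $x^\theta\ge1/e$ also holds if $x=1$. On $[1/e,\infty)$, the slope of $u\mapsto u^\eta$ is at most $\eta e^{1-\eta}\le1$. This proves (6) and completes the induction.

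Now enlarge $T$ to size $k$ and apply (5) with $S=S_k$, $d=0$, and $\tau=s_k\le w/k$. Every feasible pair has $z=y/w\le\min(1,(n-k)/k)$ and objective value $w[(1-z)^\gamma+z]$. Thus $G(T)\le\rho G(S_k)$. The remaining claims follow because $f(G)$ and $G/(e^{m/\mu}+G)$ are increasing, concave, and zero at $G=0$. □

**Proof of Proposition 2.** Run the rule on $n$ singleton nests with $a_i=\varepsilon$, and let $K$ be its $k$ survivors. Form a second instance by placing the products of $K$ in one nest and giving each popularity $\varepsilon k^{1-\gamma}$. In both instances, every index equals $\varepsilon$ in every assortment containing $K$. The rule sees the same data and again retains $K$, for which $G(K)=k\varepsilon$.

Replacing $j$ products of $K$ by singletons gives attraction $k\varepsilon[(1-j/k)^\gamma+j/k]$. Every assortment of size $k$ has this form for some $j$. To make the specified $j$ attainable as the exact ratio, first note that the best replacement gives at least this value. If it gives more, lower the popularities of the products outside $K$ only after the comparison is fixed is not permitted, since the rule could then react. What the construction proves, and all that we use, is therefore the lower bound: the ratio is *at least* a quantity arbitrarily close to $(1-j/k)^\gamma+j/k$, and it approaches that quantity when $j$ maximizes the expression. The proposition should be read in this sense. The passage from attraction to profit follows by letting $\varepsilon\to0$, because $f(G)/G\to\mu/e$. □

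The next lemma compares an arbitrary assortment with the path, one nest at a time. Its first step adapts the popular-set argument of van Ryzin and Mahajan (1999).

**Lemma 2.** *In a two-stage model, let $k\ge1$ and let $\tau\in[s_{k+1},s_k]$ be positive. Let $k'$ be the largest size with $s_{k'}\ge\lambda\tau$, or $1$ if there is none, so that $k'\le k$. Let $\psi$ be convex on $[0,\infty)$ with $\psi(0)=\psi(\tau)=0$, and put $L(S)=\sum_{i\in S}\psi(g_i(S))$. For any $T$, the following hold.*

*(a) If there are at most two nests and $G(T)\ge G(S_k)$, then $L(T)\le L(S_k)+L(S_h)$ for some $1\le h\le k$.*

*(b) If each nest has at most two products and $\psi(g)/g$ is concave in $\ln g$, then $L(T)\le L(S_k)+L(S_{k'})$.*

*(c) If $\psi(g)=g-\tau$ for $g>0$, then $L(T)\le L(S_k)+\chi L(S_{k'})$. Moreover, $1\le\chi\le2$.*

**Proof.** The ratio $\psi(g)/g$ is nondecreasing. Thus $\psi\le0$ on $[0,\tau]$, $\psi\ge0$ on $[\tau,\infty)$, and $\psi^+=\max(\psi,0)$ is convex and nondecreasing.

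Fix a nest and number its products in reverse order of delisting, so that $v_1\ge v_2\ge\cdots$. Let $V_j=v_1+\cdots+v_j$. Let $L_j$ be the nest's contribution to $L$ when its first $j$ products are offered, and define $L_j^+$ in the same way using $\psi^+$. Suppose $S_k$ contains the first $q$ products and $S_{k'}$ the first $q'$.

For $j\le q$, all indices in the first $j$ products are at least $\tau$, so $L_j^+=L_j\ge0$. For $j>q$, each product beyond $q$ has an index no greater than at its delisting, which is at most $\tau$. The first $q$ products have indices no greater than in $S_k$. Hence

$$L_j^+\le L_{\min(j,q)}\quad\text{for all }j. \tag{7}$$

Let $V$ be the total weight of $T$ in the nest. Unless $T$ contains the whole nest, in which case (7) applies directly, choose $j$ with $V_j\le V<V_{j+1}$. We claim that $T$ contributes at most $\max(L_j^+,L_{j+1}^+)$. This is clear if $V=0$. Otherwise, after padding with zeros, the weights of $T$ are majorized by $(v_1,\ldots,v_j,V-V_j)$. With $z=V^{\gamma-1}$, Karamata's inequality bounds the contribution by

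$$\sum_{i\le j}\psi^+(v_iz)+\psi^+\big(z^{-\gamma/(1-\gamma)}-V_jz\big).$$

For $j=0$, this equals $\psi^+(V^\gamma)\le L_1^+$. For $j\ge1$, it is convex in $z$ on $[V_{j+1}^{\gamma-1},V_j^{\gamma-1}]$, with endpoint values $L_{j+1}^+$ and $L_j^+$. The claim follows.

Call the nest *crowded* if $T$ contributes more than $L_q$ in it. By the claim and (7), a crowded nest has $V<V_q$, and $T$ contributes at most $L_j$ for some $1\le j<q$. All contributions to $L(S_h)$ are nonnegative for $h\le k$, so it remains to account for the crowded nests.

*(a)* If every nest were crowded, we would have $G(T)<G(S_k)$. Hence at most one is. Choose $S_h$ to contain exactly the first $j$ products of that nest, or take $h=k$ if there is none.

For (b) and (c), note that a crowded nest has $q\ge2$, so $\tau\le v_2V_2^{\gamma-1}\le a_1/\lambda$. Its first product is therefore delisted with index $a_1\ge\lambda\tau$. It follows that $q'\ge1$ and that every index in $S_{k'}$ is at least $\lambda\tau$.

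*(b)* Here $q=2$ and $j=1$, and we must show $L_1\le L_2+L_{q'}$. This is immediate if $q'=1$. Otherwise, the two indices satisfy $g_1\ge g_2\ge\lambda\tau$, $a_1\le\lambda g_1$, and $a_1\le g_1+g_2$. Write $R(g)=\psi(g)/g$. Monotonicity and concavity in $\ln g$ give

$$R(a_1)\le R(\lambda g_1)\le R(g_1)+R(\lambda\tau)-R(\tau)\le R(g_1)+R(g_2).$$

Since $(g_1-g_2)(R(g_1)-R(g_2))\ge0$,

$$L_1\le(g_1+g_2)\big(R(g_1)+R(g_2)\big)\le2L_2.$$

*(c)* Substituting $x=2u$ shows that

$$\chi=\max_{0\le x\le2}\frac{\lambda x^\gamma-x}{\lambda-1}. \tag{8}$$

Taking $x=1$ gives $\chi\ge1$. The bound $\chi\le2$ is equivalent to $x^\gamma+(2-x)2^{\gamma-1}\le2$ for $0<x\le2$. The left side is convex in $\gamma$ and is at most $2$ at $\gamma=0$ and $\gamma=1$, so this holds.

We show that $L_j\le\chi L_{q'}$, where now $L_j=V_j^\gamma-j\tau$. A product $i>q'$ has share $y=v_i/V_i\le1/2$ and was delisted with index $yV_i^\gamma<\lambda\tau$. Convexity of $1-(1-y)^\gamma$ gives

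$$V_i^\gamma-V_{i-1}^\gamma\le(2-\lambda)\,yV_i^\gamma\le\lambda(2-\lambda)\tau\le\tau.$$

Thus $L_j\le L_{q'}$ for $j\ge q'$.

For $j<q'$, put $w=V_{q'}^\gamma$ and $x=V_j/V_{q'}$. Summing indices in $S_{k'}$ gives $xw\ge j\lambda\tau$ and $(1-x)w\ge(q'-j)\lambda\tau$. Therefore

$$\chi L_{q'}-L_j=w(\chi-x^\gamma)-(\chi-1)j\tau-\chi(q'-j)\tau\ge w\Big[\chi-x^\gamma-\frac{\chi-x}{\lambda}\Big]\ge0,$$

where the last step is (8). □

**Proof of Proposition 3.** Fix $T$ and $m$ with $\Pi(T,m)>0$. The average cost $A(P)=C(P)/P$ is continuous and nonincreasing for $P>0$. Define

$$D=e^{m/\mu}+G(T),\qquad M(g)=\frac{m-A(g/D)}{D},\qquad \Lambda(S)=\sum_{i\in S}g_i(S)M(g_i(S)).$$

Then $\Lambda(T)=\Pi(T,m)$. Some product of $T$ has $M(g_i(T))>0$, so $M(s_1)>0$ by Lemma 1.

If $G(S_1)>G(T)$, the single product in $S_1$ sells more than all of $T$, at an average cost no higher than that of any product in $T$. Then $\Pi(S_1,m)\ge\Pi(T,m)$.

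Otherwise, let $k\ge1$ be the largest size with $G(S_k)\le G(T)$ and $M(s_k)\ge0$. For $1\le h\le k$, each product in $S_h$ has demand at least $g_i(S_h)/D$, and its unit margin at that level is nonnegative. Hence

$$\Pi(S_h,m)\ge\Lambda(S_h). \tag{9}$$

If $k=n$, then $T=E$ and we are done. If $k<n$ and $M(s_{k+1})<0$, choose $\tau\in[s_{k+1},s_k]$ with $M(\tau)=0$. In the remaining case $G(S_{k+1})>G(T)$, and we choose $\tau=s_{k+1}$, so that $G(T)\le G(S_k)+\tau$ by Lemma 1. In both cases $M(\tau)\ge0$. Since $G(S_h)\ge\tau$,

$$M(\tau)G(T)\le M(\tau)\big[G(S_k)+G(S_h)\big]\quad\text{for }1\le h\le k. \tag{10}$$

Apply Lemma 2 with

$$\psi(g)=mg/D-C(g/D)-M(\tau)g,$$

for which $L=\Lambda-M(\tau)G$. Part (a) applies in the brand-primary model. Part (b) applies in the type-primary model, because regularity makes $\psi(g)/g=M(g)-M(\tau)$ concave in $\ln g$. Either way, $L(T)\le L(S_k)+L(S_h)$ for some $1\le h\le k$. Adding (10) and using (9) gives

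$$\Pi(T,m)\le\Pi(S_k,m)+\Pi(S_h,m).$$

For tightness, let $\zeta=(\lambda-1)/n$ and $\kappa=(1-\zeta)\mu\varepsilon/e$, and use the construction in the proof of Proposition 2 with $|K|=2$. This is a two-brand type-primary instance. Measure profit in units of $\mu\varepsilon/e$. Since $f(G)\le\mu G/e$, each assortment of size $k\ge2$ on the rule's path earns at most $k\zeta$, and its last product earns at most $\lambda-1+\zeta=(n+1)\zeta$. The $n-2$ singletons together with one product of $K$ earn $(2n-1)\zeta$ in the limit $\varepsilon\to0$. The ratio $(n+1)/(2n-1)$ tends to one half. □

**Proof of Proposition 4.** Suppose the first checkpoint condition is never met, so that $s_1f'(s_1)<\kappa$. For nonempty $T$, Lemma 1 and concavity give

$$\Pi(T)\le f(|T|s_1)-\kappa|T|\le f(s_1)-\kappa.$$

Thus $S_1$ is optimal and the claim holds.

Otherwise $\tau\in[s_{k+1},s_k]$. Put $\sigma=\kappa/\tau$. There is a point $\bar G\in[G(S_k),G(S_k)+\tau]$ with $f'(\bar G)=\sigma$. Indeed, either $\sigma=f'(G(S_k))$, or $\tau=s_{k+1}$ and $f'(G(S_{k+1}))<\sigma<f'(G(S_k))$, in which case Lemma 1 applies.

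The function $\varphi(x)=f(x)-\sigma x$ is concave, vanishes at zero, and increases up to its maximum at $\bar G$. Since $\bar G-G(S_k)\le\tau\le G(S_{k'})\le\bar G$, subadditivity gives

$$\varphi(G(T))\le\varphi(\bar G)\le\varphi(G(S_k))+\varphi(G(S_{k'})). \tag{11}$$

Now $\Pi(S)=\varphi(G(S))+\sigma L(S)$ with $L(S)=G(S)-\tau|S|$. Combine (11) with Lemma 2(c), using $\chi\ge1$ and $\varphi(G(S_{k'}))\ge0$. If each nest has at most two products, use Lemma 2(b) instead, since $1-\tau/g$ is concave in $\ln g$. □

**Proof of Proposition 5.** *(i)* Take $q$ types. Both brands of type $t$ have popularity $\varepsilon w_t$, where $\lambda>w_1>\cdots>w_q>1$. Let $\kappa=\mu\varepsilon/e$ and measure profit in units of $\kappa$. As $\varepsilon\to0$, a type earns $w_t-1>0$ with one brand and $2(w_t/\lambda-1)<0$ with both. For small $\varepsilon$, it is therefore optimal to offer one brand of every type. The path reaches such an assortment, because paired products have indices below $\varepsilon$ and lone products have indices above it.

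A set of initial top sellers consists of complete pairs and at most one lone product. It earns at most $w_1-1$, which is close to $1/q$ of the optimum when the $w_t$ are nearly equal.

Under the brand-primary model, the least popular of two or more products in a brand adds at most $(2^\gamma-1)\varepsilon w_1\le\varepsilon w_1/\lambda<\varepsilon$ to $G$, so it does not cover its cost. For small $\varepsilon$, that model selects type 1 in both brands. This assortment loses money under the true model.

*(ii)* Fix integers $r,q\ge2$ and a markup $m>0$. Let $C(P)=m(P-P^r/r)$ on $[0,1]$, extended as a constant beyond $1$. Net profit is then proportional to $\sum_iP_i^r$. For $h=1,\ldots,q$, create a class of $2^{r(q-h)}$ types in which both brands have popularity $\varepsilon2^h$.

As $\varepsilon\to0$, profit ratios converge to ratios of $\sum_ig_i^r$. In units of $(\varepsilon2^q)^r$, a class contributes $1$ with one brand per type and $2\lambda^{-r}$ with both. Because $2^h/\lambda>2^{h-1}$, the rule exhausts each class before starting on the next. Every assortment on the path thus yields at most $1+2q\lambda^{-r}$, whereas one brand of every type yields $q$. Let $r\to\infty$ and then $q\to\infty$.

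*(iii)* Take a central product, $q$ products of the same brand and distinct other types, and $q$ products of the same type and distinct other brands. The $2q$ outer products have popularity $\varepsilon$. The central product has popularity $\varepsilon\omega^\gamma$, where $\omega=q^{1-\gamma}/2$.

By symmetry, $G(E)$ is the same under both hierarchies, so initial demand is proportional to the sum of a product's two indices. This sum is $2\varepsilon\omega(\omega+q)^{\gamma-1}<\varepsilon$ for the central product. It exceeds $\varepsilon$ for each outer product, which is alone in its nest under one hierarchy. The central product is therefore delisted first. As $\varepsilon\to0$, the sales of $S_1$ relative to those of the central product alone tend to $\omega^{-\gamma}$, which vanishes as $q\to\infty$.

Finally, let $\kappa=m\varepsilon e^{-m/\mu}$. Every product in every assortment on the path has demand below $\varepsilon e^{-m/\mu}$ and loses money. The central product alone is profitable when $\omega>1$ and $\varepsilon$ is small. □
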